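# Optimality of impulse dividend policies in a Lévy model with Parisian ruin and a priced rescue

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dividends with a fixed transaction cost for a spectrally negative Lévy surplus, under Parisian ruin with a deterministic delay. While in deficit, the company may draw rescue funds at a bounded rate and at a price $\phi$ per unit. The case $\phi=0$ is the refracted model of Czarna and Kaszubowski. We prove that if the Lévy measure has a log-convex tail and $\phi\ge1$, then a $(c_1,c_2)$ policy, combined with a suitable rescue, is optimal for all values of the other parameters. If $\phi>1$, the pair is unique. The threshold is exact: for every $\phi<1$ there is a Cramér–Lundberg model with a log-convex tail in which no $(c_1,c_2)$ policy is optimal. The proof rests on a monotonicity theorem for a nonlinear renewal inequality. The optimal rescue is shown to exist in the weak formulation, but is not computed in closed form.

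## 1. Introduction

Every dividend rewards the shareholders and weakens the company that pays it. How much should be paid depends on what happens when the reserves run out. In the classical theory the business then ends at once. Under Parisian ruin it ends only after the surplus has stayed in the *red zone*, below zero, for a fixed time $r$ without interruption. This leaves time for a rescue.

Czarna and Kaszubowski [3] built such a rescue into the dividend problem. Their surplus is a spectrally negative Lévy process that receives extra cash at rate $\delta$ in the red zone, and every dividend costs a fee $\beta$. They study the $(c_1,c_2)$ policy, which lowers the surplus to $c_1$ each time it reaches $c_2$. They show that it is optimal if a certain scale function is convex beyond the upper level. They verify this for Brownian motion and for exponential claims, but give no general condition on the Lévy measure.

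In [3] the cash may come from investors or from the government, and it costs nothing. Here each unit has a price $\phi$, and the company chooses the rate in $[0,\delta]$. Thus $\phi\ge1$ describes a rescue paid for by the shareholders, and $\phi<1$ a subsidised one. A priced rescue has to take account of both the deficit and the time left. The problem then has two state variables, and the usual exit formulas no longer give its value.

We show that the price decides whether the simple policy can be relied on.

- If the Lévy measure has a log-convex tail and $\phi\ge1$, a $(c_1,c_2)$ policy is optimal for every delay, rescue rate, fee and discount rate. For $\phi>1$ the pair is unique (Theorem 9).
- For every $\phi<1$, every delay and every rescue rate, this fails for some fee, some discount rate and some Cramér–Lundberg process whose claims are a mixture of two exponentials (Theorem 10).

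De Finetti's dividend problem was brought to spectrally negative Lévy processes in [1]. Loeffen proved optimality of barrier strategies for completely monotone Lévy densities [12], and of $(c_1,c_2)$ policies for log-convex densities [13]. The condition of a log-convex tail is due to Loeffen and Renaud [15]. Without a rescue, deterministic delays are treated in [4], exponential delays with transaction costs in [17], and level-dependent bankruptcy rates in [16]. Gao, Lv and He [8] consider a free rescue with exponential delays, for the same two examples as [3]. Optional costly injections under a log-convex tail are treated by Gajek and Kuciński [7] and by Loeffen and Palmowski [14]. There a deficit must be covered immediately, so no clock runs.

The results of [16, 17] rest on the fact that the relevant scale function is a positive mixture of translates of the classical one, so that its derivative is log-convex. A rescue destroys this property, and at any price the derivative can rise, fall and rise again. We show that it nevertheless satisfies a nonlinear renewal inequality. This forces it to keep increasing once it has begun to increase *below the level $\phi$* (Theorem 5). Monotonicity results for linear renewal equations with log-convex kernels go back to de Bruijn and Erdős [2]; see also [14, Theorem 2]. We have not found the nonlinear statement in the literature.

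Section 2 describes the model, constructs a scale function for the optimally rescued surplus and determines its shape. Section 3 selects the levels and proves optimality. Section 4 contains examples, including the counterexample for $\phi<1$.

## 2. Mathematical model

### 2.1. Surplus process

Fix $q,r,\delta,\beta>0$ and $\phi\ge0$. Let $X$ be a spectrally negative Lévy process started at zero, with Laplace exponent $\psi$ and Lévy measure $\Pi$. The unaided surplus moves as $Y_t=X_t-\delta t$, and we assume that $Y$ does not have monotone paths. The generators satisfy $\Gamma_X=\Gamma_Y+\delta\,d/dx$.

Let $\Phi$ be the positive root of $\psi(\theta)=q$. The $q$-scale functions $W$ of $X$ and $\mathbb W$ of $Y$ vanish on $(-\infty,0)$ and are continuous on $[0,\infty)$. Their Laplace transforms are $1/(\psi(\theta)-q)$ and $1/(\psi(\theta)-\delta\theta-q)$. We use the following facts from [9, Chapters 3 and 8].

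- The supremum $\overline X_t=\sup_{s\le t}X_s$ has all exponential moments.
- The passage time $\tau_z^+$ of $X$ to a level $z\ge0$ satisfies $\mathbb E e^{-q\tau_z^+}=e^{-\Phi z}$.
- For $0\le x\le b$, the discounted probability that $x+Y$ reaches $b>0$ before becoming negative is $\mathbb W(x)/\mathbb W(b)$.
- The number $w:=\delta W(0)$ lies in $[0,1)$, and $(1-w)(1+\delta\mathbb W(0))=1$.

Our condition on the jumps is:

**(LC)** The function $z\mapsto\Pi(-\infty,-z)$ is log-convex on $(0,\infty)$, or $\Pi=0$.

Under (LC), the derivatives $W'$ and $\mathbb W'$ exist on $(0,\infty)$ and are log-convex. This is [15, Theorem 1.2], and for $\Pi=0$ it follows from the explicit formulas. Both derivatives are positive and tend to infinity.

### 2.2. Dividend problem

We use the weak formulation. A strategy $\pi$ includes a filtered probability space, satisfying the usual conditions, on which $Y$ is a Lévy process with respect to the filtration. It has two controls.

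- The *rescue* is an adapted process $C$ with $C_0=0$ and $0\le C_t-C_s\le\delta(t-s)$ for $s\le t$.
- The *dividends* are $\mathcal F_{T_n}$-measurable amounts $\xi_n>0$, paid at stopping times $T_n\uparrow\infty$ that increase strictly while finite.

The controlled surplus is
$$U_t=x+Y_t+C_t-\sum_{T_n<t}\xi_n .$$
A strategy is admissible if $\xi_n\le U_{T_n}$ and $\int_0^\infty\mathbf 1_{\{U_t>0\}}dC_t=0$. The Parisian ruin time is
$$\kappa^r=\inf\{t\ge r:\ U_s<0\text{ for all }s\in[t-r,t]\}.$$
Note that $U_{\kappa^r}<0$ when $\kappa^r<\infty$. With $I_t=\int_0^te^{-qs}dC_s$, put
$$v_\pi(x)=\mathbb E\Big[\sum_{T_n<\kappa^r}e^{-qT_n}(\xi_n-\beta)-\phi I_{\kappa^r}\Big],\qquad v_*(x)=\sup_\pi v_\pi(x),$$
where the supremum is over admissible strategies. The dividends paid by time $t$ total at most $x^++\overline X_t$, so $v_\pi(x)\le x^++1/\Phi$.

For $0\le c_1<c_2$, the *$(c_1,c_2)$ policy* pays the surplus down to $c_1$ whenever it is at least $c_2$, and makes no other payments. We call the policy *optimal* if, for every $x$, it attains $v_*(x)$ together with some admissible rescue.

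### 2.3. Exit problems and scale functions

In this subsection no dividends are paid. Thus $U=U_0+Y+C$, and we allow $U_0$ to be $\mathcal F_0$-measurable. Let $\kappa_b^+=\inf\{t\ge0:U_t\ge b\}$. For $b\ge0$, $U_0=x\le b$ and a prize $P\ge0$, define
$$H_b(x,P)=\sup_C\mathbb E\Big[Pe^{-q\kappa_b^+}\mathbf 1_{\{\kappa_b^+<\kappa^r\}}-\phi I_{\kappa_b^+\wedge\kappa^r}\Big]\in[0,P].\tag{1}$$
In (1) the rescue may always be stopped at $\kappa_b^+\wedge\kappa^r$.

A rescue can be *lifted* to a larger initial capital $U_0'$ by setting $C'=(C-(U_0'-U_0))^+$. Then $U'\ge U$ and $dC'\le dC$. Also $C'$ grows only where $U'=U$, so it is admissible. Lifting a stopped rescue does not lower the payoff in (1). Hence $H_b$ is nondecreasing in $x$.

For a stopping time $T$ and a function $h\ge0$, write
$$\mathcal E(T;h)=\mathbb E\big[e^{-qT}h(U_T)\mathbf 1_{\{T<\kappa^r\}}-\phi I_{T\wedge\kappa^r}\,\big|\,\mathcal F_0\big].$$
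Call $T$ *fresh* if, on $\{T<\kappa^r\}$, either $U_T\ge0$ or $U\ge0$ on a nonempty interval $(T-\varepsilon,T)$. Restarting the Parisian clock at a time $T<\kappa^r$ can only postpone ruin. If $T$ is fresh, it changes nothing.

**Lemma 1.** *Let $h=H_b(\cdot,P)$, $U_0\le b$ and $T\le\kappa_b^+$. For every admissible rescue:*

*(a) $\mathcal E(\kappa_b^+;h)\le\mathcal E(T;h)$;*

*(b) if $T$ is fresh, then $\mathcal E(T;h)\le h(U_0)$.*

*Proof.* Since $h(b)=P$, the quantity $\mathcal E(\kappa_b^+;h)$ is the conditional payoff in (1). Fix $\varepsilon>0$. As $h$ is bounded and monotone, $(-\infty,b]$ splits into countably many bounded intervals, possibly degenerate, whose end points $y_j\le z_j$ satisfy $h(z_j)-h(y_j)\le\varepsilon$. Let $\Omega_j$ be the event that $T<\kappa^r$ and $U_T$ lies in the $j$th interval.

(a) Stop the rescue at $\kappa_b^+\wedge\kappa^r$. Condition on any $\mathcal F_T$-measurable subset of $\Omega_j$ of positive probability, shift time by $T$, and lift to $z_j$. This gives an admissible rescue from $z_j$, and ruin is not brought forward. So the conditional payoff after $T$ is at most $h(z_j)\le h(U_T)+\varepsilon$.

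(b) On $\Omega_j$, continue after $T$ with an independent pair $(Y,C)$ that is $\varepsilon$-optimal from $y_j$, stopped as above and lifted to $U_T$. Since $T$ is fresh, the new rescue has conditional payoff at least $\mathcal E(T;h)-2\varepsilon$. By (a) with $T=0$, this payoff is at most $h(U_0)$. ∎

The following functions take over the role of the Parisian refracted scale function.

**Proposition 2.** *For each $K\ge0$ there is a unique function $V_K:\mathbb R\to[0,\infty)$ such that*
$$V_K(0)=K,\qquad V_K(x)=H_b(x,V_K(b))\quad\text{for }b\ge0,\ x\le b.\tag{2}$$
*It is nondecreasing, and $(K,x)\mapsto V_K(x)$ is continuous on $[0,\infty)^2$. There is a constant $M$ such that, for $0\le x\le b$ and $z>0$,*
$$e^{\Phi(b-x)}V_K(x)\le V_K(b)\le Ke^{M(1+b)},\qquad V_K(-z)\le K\,\mathbb P(\overline X_r\ge z).\tag{3}$$

*Proof.* Lemma 1 with $T=\kappa_a^+$ gives
$$H_b(x,P)=H_a(x,H_b(a,P)),\qquad x^+\le a\le b.\tag{4}$$
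Let $\nu_z^+$ be the passage time of $Y$ to $z$, and put $\omega(z)=\mathbb E[e^{-q\nu_z^+};\nu_z^+<r]$. Then $\omega(z)\to1$ as $z\downarrow0$. Using no rescue for the lower bound and $U\le x+X$ for the upper bound, we get
$$\omega(b-x)P\le H_b(x,P)\le e^{-\Phi(b-x)}P.\tag{5}$$
Iterating the lower bound by (4) gives $H_b(0,P)\ge e^{-M(1+b)}P$ for some $M$. The map $H_b(0,\cdot)$ is also convex and vanishes at zero, so it is an increasing homeomorphism of $[0,\infty)$.

Define $V_K(b)$ for $b\ge0$ by $H_b(0,V_K(b))=K$, and put $V_K(x)=H_0(x,K)$ for $x<0$. These choices are forced by (2), and (4) shows that they satisfy (2). Monotonicity in $x$ is inherited from $H_b$. Continuity in $x\ge0$ follows from (5), and continuity in $K$ holds by construction. Together with monotonicity they give joint continuity.

The first two bounds in (3) follow from the bounds on $H_b$. The last holds because a surplus started at $-z$ must reach zero by time $r$. ∎

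*Remark.* If $\phi=0$, the refracted process $R$ of [10] is optimal in (1). Indeed, $U-R$ cannot increase while it is positive, so $U\le R$. The exit formula of [11] then shows that $V_K$ is a multiple of the function $V^{(q)}$ of [3]. The rescue here responds to the surplus net of dividends, as it does in the computation of the value function in [3].

The next lemma uses the standard compactness method; compare [6].

**Lemma 3.** *The supremum in (1) is attained.*

*Proof.* Take a maximising sequence $(Y^n,C^n)$ of stopped rescues, so that the cost is $\phi I^n_\infty$. The $C^n$ are uniformly Lipschitz, so the joint laws are tight. Passing to a subsequence and changing the probability space, we may assume that almost surely $Y^n\to Y$ in the Skorokhod topology and $C^n\to C$ locally uniformly. Then $I^n_\infty\to I_\infty$. The suprema and infima of $U^n$ over compact intervals with rational end points converge to those of $U$.

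Independence of future increments from the past is preserved in the limit. So $Y$ is a Lévy process in the augmented filtration of $(Y,C)$. If $U$ is positive and continuous at $t$, then $C^n$ is constant on a fixed neighbourhood of $t$ for large $n$. Hence $C$ is admissible.

Almost surely, for $y\in\{0,b\}$ and rational $s<t$,
$$U<y\text{ on }[s,t]\quad\Longrightarrow\quad\sup_{[s,t]}U<y.$$
Otherwise the first passage times after $s$ above $y-1/j$ would increase to a time $S\le t$, and quasi-left-continuity would give $U_S\ge y$.

Taking $y=b$ gives $\liminf_n\kappa_b^{+,n}\ge\kappa_b^+$. If $U<0$ on $[t-r,t]$, then by right-continuity $U<0$ on a slightly longer interval. Taking $y=0$ therefore gives $\limsup_n\kappa^{r,n}\le\kappa^r$. Since $\kappa_b^+\ne\kappa^r$ whenever these times are finite,
$$\limsup_n e^{-q\kappa_b^{+,n}}\mathbf 1_{\{\kappa_b^{+,n}<\kappa^{r,n}\}}\le e^{-q\kappa_b^+}\mathbf 1_{\{\kappa_b^+<\kappa^r\}}.$$
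The reverse Fatou lemma shows that $C$ is optimal. ∎

### 2.4. A nonlinear renewal inequality

This subsection is independent of the model. We begin with sequences.

**Lemma 4.** *Let $k_1,k_2,\ldots$ be positive, with $\rho_j=k_{j+1}/k_j$ nondecreasing. Let $f_i=0$ for $i<0$ and $f_0>0$. Put $J_m=\sum_{i<m}k_{m-i}f_i$, and assume that*
$$f_m\ge J_m\wedge1\quad\text{for all }m.$$
*Suppose that for some $n\ge1$ we have $f_m=J_m$ for all $m\ge n$, and $J_n\le J_{n+1}\wedge1$. Then $(J_m)_{m\ge n}$ is nondecreasing.*

*Proof.* Write $t=N-m$ and $s_t=1-k_1-\dots-k_{t-1}$. For $0\le m<N$ put
$$F(m,N)=\sum_{i\le m}k_{N-i}f_i>0,\qquad A(m,N)=\frac{F(m,N)-F(m,N+1)}{k_t},\qquad B(m,N)=\frac{F(m,N)}{s_t},$$
with $B(m,N)=\infty$ if $s_t\le0$. To interpret these, replace $f_i$ by a constant $c$ for $i>m$. Then $c=B(m,N)$ gives $J_N=c$, while $c=A(m,N)$ gives $J_{N+1}=J_N$.

For $0\le m\le N$ put $D(m,N)=\sum_{i\le m}k_{N+1-i}(f_i-f_{i-1})$. Then $D(0,N)>0$, and
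$$D(m,N)=k_{t+1}\big(f_m-A(m-1,N)\big)\quad(m\ge1),\qquad D(N,N)=J_{N+1}-J_N.\tag{6}$$
Call $(m,N)$ *good* if $D(i,N)\ge0$ for all $0\le i\le m$. We need four facts. In the last two, $1\le m<N$, and we write $A^-=A(m-1,N)$ and $B^-=B(m-1,N)$.

**(i)** *If $(m,N)$ is good, so is $(m,N+1)$.* For $j\le m$, summation by parts gives
$$D(j,N+1)=\rho_{N+1-j}D(j,N)+\sum_{0\le i<j}(\rho_{N+1-i}-\rho_{N-i})D(i,N)\ge0.$$

**(ii)** *If $B(m,N)<A(m,N)$, then $B(m,N+1)<B(m,N)$.* Indeed,
$$0<F(m,N+1)=s_tB(m,N)-k_tA(m,N)<s_{t+1}B(m,N).$$

**(iii)** *If $B(m,N)\le f_m$, then $B^-\le B(m,N)$.* Indeed,
$$0<F(m-1,N)=s_tB(m,N)-k_tf_m\le s_{t+1}B(m,N).$$

**(iv)** *If $B^-<A^-$ and $B^-\le f_m$, then $B(m,N)<A(m,N)$.* Here $s_t>s_{t+1}>0$, and
$$A(m,N)=\rho_tA^-+(1-\rho_t)f_m,\qquad s_tB(m,N)=s_{t+1}B^-+k_tf_m.$$
Therefore
$$A(m,N)-B(m,N)=\rho_t(A^--B^-)+\Big(\frac{s_{t+1}}{s_t}-\rho_t\Big)(f_m-B^-).$$
Monotonicity of $\rho$ and the inequality in (ii) give
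$$\rho_ts_{t+1}B^-=\rho_tF(m-1,N)\le F(m-1,N+1)<s_{t+2}B^-.$$
Since $s_{t+2}=s_{t+1}-\rho_tk_t$, this says that $\rho_ts_t<s_{t+1}$. So (iv) holds.

We now prove by induction on $m$ that, for all $N>m$,
$$A(m,N)\le B(m,N)\le1\quad\Longrightarrow\quad(m,N)\text{ is good}.\tag{7}$$
The case $m=0$ is trivial. Let $m\ge1$ and assume the left side of (7). It suffices to find $N'\in[m,N]$ with
$$A(m-1,N')\le B(m-1,N')\le f_m\wedge1.\tag{8}$$
Indeed, $(m-1,N')$ is then good by induction, $(m,N')$ is good by (6), and $(m,N)$ is good by (i).

The second inequality in (8) holds for some index $N_0\in\{m,N\}$. If $J_m\le1$, take $N_0=m$, since $B(m-1,m)=J_m\le f_m$. If $J_m>1$, then $f_m\ge1\ge B(m,N)$, and (iii) lets us take $N_0=N$.

Suppose that (8) fails for every $N'\in[N_0,N]$. Applying (ii) successively, we find that the second inequality in (8) holds, and the first fails, for $N'=N_0,\dots,N$. Then (iv) gives $B(m,N)<A(m,N)$, a contradiction. This proves (7).

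Finally, $B(n-1,n)=J_n=f_n\le1$ and $D(n,n)\ge0$. By (6), $A(n-1,n)\le f_n$. So $(n-1,n)$ is good by (7), and hence $(n,n)$ is good. Suppose $(m,m)$ is good for some $m\ge n$. Then $f_{m+1}-f_m=D(m,m)\ge0$, and $(m,m+1)$ is good by (i). Thus
$$D(m+1,m+1)=D(m,m+1)+k_1(f_{m+1}-f_m)\ge0,$$
and $(m+1,m+1)$ is good. By (6), the lemma follows. ∎

**Theorem 5.** *Let $k:(0,\infty)\to(0,\infty)$ be log-convex, let $f$ be a nonnegative measure on $\mathbb R$, and let $\phi>0$. Assume that $\int_0^\infty e^{-\theta x}k(x)dx$ and $\int_{\mathbb R} e^{-\theta x}f(dx)$ are finite for all large $\theta$. Extend $k$ by zero, put $J=k*f$, and suppose that*
$$f\ge(J\wedge\phi)\,dx\ \text{ on }(-\infty,0],\qquad f=J\,dx\ \text{ on }(0,\infty).\tag{9}$$
*Then, after a change of $J$ on a null set, there is $a\in[0,\infty]$ such that $J\wedge\phi$ is nonincreasing on $(0,a)$ and $J$ is nondecreasing on $(a,\infty)$.*

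We call such an $a$ a *turning point* of $J$.

*Proof.* For measures, and for functions viewed as densities, write $\|\zeta\|=\int e^{-\theta x}|\zeta|(dx)$. Choose $\theta>0$ so that $\|k\|<1$ and $\|f\|<\infty$. For a function $u\ge0$, let $\Lambda u$ equal $u\wedge\phi$ on $(-\infty,0]$ and $u$ on $(0,\infty)$. By (9), $f=\Lambda J\,dx+\mu$, where $\mu\ge0$ is carried by $(-\infty,0]$.

Fix a mesh $\ell>0$. Put $Q_i=((i-1)\ell,i\ell]$, and $k_j=\int_{Q_j}k$ for $j\ge1$. Log-convexity and the Cauchy–Schwarz inequality give $k_j^2\le k_{j-1}k_{j+1}$ for $j\ge2$. Let $S_\ell\zeta$ be the step function equal to $\ell^{-1}\sum_{j\ge1}k_j\zeta(Q_{i-j})$ on $Q_i$.

If $\zeta$ is a unit mass at $y\in Q_0$, then $S_\ell\zeta$ consists of the cell averages of $k$, while $k*\zeta=k(\cdot-y)$. Both tend to $k$ in norm as $\ell\to0$, uniformly in $y$. Translating and integrating, we get for all $\zeta$
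$$\|S_\ell\zeta-k*\zeta\|\le\varepsilon_\ell\|\zeta\|,\qquad\varepsilon_\ell\to0.$$
Take $\ell$ so small that $\|k\|+\varepsilon_\ell<1$.

Let $\mu^\ell$ be the restriction of $\mu$ to $(-1/\ell,0]$. Define $J^\ell$ and $f^\ell$ cell by cell, starting from zero on the far left, by
$$J^\ell=S_\ell f^\ell,\qquad f^\ell=\Lambda J^\ell\,dx+\mu^\ell.$$
Their norms are finite because $S_\ell$ has norm less than one. Since $\Lambda$ is $1$-Lipschitz,
$$\|J^\ell-J\|\le(\|k\|+\varepsilon_\ell)\big(\|J^\ell-J\|+\|\mu^\ell-\mu\|\big)+\varepsilon_\ell\|f\|.$$
Hence $J^\ell\to J$ in norm.

Let $J_i$ be the value of $J^\ell$ on $Q_i$. Let $n$ be the first index $n\ge1$ with $J_n\le J_{n+1}\wedge\phi$, and put $n=\infty$ if there is none. Then $J_i\wedge\phi$ is nonincreasing for $1\le i\le n$. Unless it vanishes identically, the sequence $f^\ell(Q_i)/(\ell\phi)$ satisfies the assumptions of Lemma 4 after a shift of the index. So $J_i$ is nondecreasing for $i\ge n$.

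Thus $n\ell$ is a turning point of $J^\ell$. To finish, choose a sequence of meshes along which $J^\ell\to J$ almost everywhere and the turning points converge in $[0,\infty]$. ∎

### 2.5. Properties of scale functions

We now connect $V_K$ with Theorem 5. The clock is removed by Lemma 1(a), at the cost of obtaining an inequality in place of an equation.

**Proposition 6.** *Assume (LC). Let $V=V_K$ and $k=\delta W'/(1-w)$. Then $(\Gamma_Y-q)V=0$ on $(0,\infty)$ in the sense of distributions. Moreover, there is a measure $f\ge0$, with finite Laplace transform for large $\theta$, such that $J=k*f$ satisfies (9) and $dV=J\,dx$ on $(0,\infty)$.*

*Proof.* Let $0<\varepsilon<r$ and $b>x^+$. By (2) and Lemma 1(a) with $T=\varepsilon\wedge\kappa_b^+$, and since $I_\varepsilon\ge e^{-q\varepsilon}C_\varepsilon$,
$$V(x)\le e^{-q\varepsilon}\,\mathbb E\sup_{0\le c\le\delta\varepsilon}\big[V(x+Y_\varepsilon+c)-\phi c\big]+V(b)\,\mathbb P(\overline X_\varepsilon\ge b-x).$$
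The last term vanishes as $b\to\infty$, by (3). Let $V'$ be the almost everywhere derivative of the monotone function $V$. For $0\le c\le\delta\varepsilon$,
$$\phi c+V(y+\delta\varepsilon)-V(y+c)\ge\int_0^{\delta\varepsilon}(V'\wedge\phi)(y+z)\,dz.$$
Consequently, for every real $x$,
$$e^{-q\varepsilon}\mathbb E V(x+X_\varepsilon)-V(x)\ge e^{-q\varepsilon}\mathbb E\int_0^{\delta\varepsilon}(V'\wedge\phi)(x+Y_\varepsilon+z)\,dz.$$

Convolve this inequality with a test function $\chi\in C_c^\infty$, $\chi\ge0$. By (3), $V*\chi$ and its derivatives are $O(1+e^{Mx})$, so Dynkin's formula applies. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives
$$(\Gamma_X-q)(V*\chi)\ge\delta\,(V'\wedge\phi)*\chi.$$
Hence the distribution $f:=\delta^{-1}(\Gamma_X-q)V$ is a measure, and $f\ge(V'\wedge\phi)\,dx$.

By (3), $V*\chi$ and its derivatives are integrable against $e^{-\theta x}$ on $\mathbb R$ for large $\theta$. Taking two-sided Laplace transforms in $\delta f*\chi=(\Gamma_X-q)(V*\chi)$ gives $\delta\hat f=(\psi-q)\hat V<\infty$. The transform of $dV$ is $\theta\hat V$, and $\theta/(\psi-q)=W(0)+\widehat{W'}$. Therefore
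$$dV=w\,f+(1-w)J\,dx.\tag{10}$$
Let $f_a$ be the density of the absolutely continuous part of $f$. Almost everywhere, either $f_a\ge\phi$ or $f_a\ge V'=wf_a+(1-w)J$. Hence $f_a\ge J\wedge\phi$, which is the first part of (9).

Now let $x>\varepsilon>0$, and let $T$ be the exit time of $Y$ from $(-\varepsilon,\varepsilon)$. No rescue acts before $T$, and $T$ is fresh. The two parts of Lemma 1 give $V(x)=\mathbb E[e^{-qT}V(x+Y_T)]$. Mollifications of $V$ inherit this identity on compact subsets of $(0,\infty)$. Dynkin's formula and $\varepsilon\to0$ then give $(\Gamma_Y-q)V=0$ there. This means that $f=dV$ on $(0,\infty)$. By (10), both measures equal $J\,dx$ on that half-line. ∎

## 3. Impulse strategy with a priced rescue

### 3.1. Representation of the value function

For $K>0$ put
$$g(K)=\sup_{0\le c_1\le c_2}\big\{c_2-c_1-V_K(c_2)+V_K(c_1)\big\}.\tag{11}$$
By (3), $V_K(b)-V_K(x)\ge\Phi Ke^{\Phi x}(b-x)$ for $0\le x\le b$. So the supremum is attained with $c_2\le\Phi^{-1}\log^+(1/(\Phi K))$. It follows that $g$ is continuous and vanishes for $K\ge1/\Phi$. The upper bound in (3) gives $g(K)\to\infty$ as $K\downarrow0$.

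We may therefore fix $K^*>0$ with
$$g(K^*)=\beta.$$
In this section $V=V_{K^*}$, and $\mathcal C^*$ is the nonempty set of maximisers in (11) for $K=K^*$.

**Proposition 7.** *Let $(c_1^*,c_2^*)\in\mathcal C^*$. For every $x$, the $(c_1^*,c_2^*)$ policy with a suitable rescue has the value*
$$v(x)=\begin{cases}V(x),&x\le c_2^*,\\ x-c_2^*+V(c_2^*),&x>c_2^*.\end{cases}\tag{12}$$
*Moreover, $0<c_2^*-c_1^*-\beta<1/\Phi$, and*
$$V(x)-x\ge V(c_2^*)-c_2^*\quad\text{for }x\ge c_1^*.\tag{13}$$

*Proof.* Maximality gives (13) and the identity
$$V(c_2^*)=c_2^*-c_1^*-\beta+V(c_1^*).\tag{14}$$
For $c_1^*\le x<c_2^*$, (3) and (13) give $(1-e^{-\Phi(c_2^*-x)})V(c_2^*)\le c_2^*-x$. Letting $x\uparrow c_2^*$ gives $V(c_2^*)\le1/\Phi$. Since $0<V(c_1^*)<V(c_2^*)$, the stated bounds follow from (14).

Before the first payment and between payments, use independent rescues that are optimal in (1) for $b=c_2^*$ and $P=V(c_2^*)$. They exist by Lemma 3. For a cycle started at $c_1^*$, let $\vartheta<1$ be the discounted probability of reaching $c_2^*$ before ruin, and let $\gamma$ be the expected discounted cost. The value $y$ of the strategy at $c_1^*$ is finite and satisfies
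$$y=\vartheta(c_2^*-c_1^*-\beta+y)-\gamma.$$
By (2) and (14), $V(c_1^*)$ satisfies the same equation. So $y=V(c_1^*)$, and (12) follows from (2) and (14). ∎

### 3.2. Optimality

Part (b) of the next lemma extends the criterion of [13, 3] to a priced rescue. We avoid smoothness assumptions by using concave functions of $V$, a device familiar from optimal stopping [5].

**Lemma 8 (Verification Lemma).** *Let $(c_1^*,c_2^*)\in\mathcal C^*$.*

*(a) We have $v_*=V$ on $(-\infty,c_2^*]$. In particular $K^*=v_*(0)$ is unique. The levels of any optimal $(c_1,c_2)$ policy belong to $\mathcal C^*$.*

*(b) If $V$ is convex on $[c_2^*,\infty)$, then $v_*=v$ on $\mathbb R$.*

*Proof.* Let $T$ be fresh. Apply Lemma 1(b) to $T\wedge\kappa_b^+$ on $\{U_0\le b\}$, and let $b\to\infty$. Fatou's lemma gives $\mathcal E(T;V)\le V(U_0)$.

Let $u=G\circ V$, where $G$ is concave on $[0,\infty)$, has slopes in $[0,1]$, and satisfies $G(0)=0$. A supporting line $y\mapsto\alpha y+c$ of $G$ at $V(U_0)$ has $0\le\alpha\le1$ and $c\ge0$. Since the rescue cost is nonnegative,
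$$\mathcal E(T;u)\le\alpha\,\mathcal E(T;V)+c\le u(U_0).$$

Take any admissible strategy. The surplus is nonnegative just before and just after each payment. So the last inequality applies up to $T_1$, and from each $T_n<\kappa^r$ to $T_{n+1}$. Summing, and using that $u$ is nonnegative and nondecreasing, we obtain
$$\mathbb E\Big[\sum_{T_n<\kappa^r}e^{-qT_n}\big(u(U_{T_n})-u(U_{T_n}-\xi_n)\big)-\phi I_{\kappa^r}\Big]\le u(x).\tag{15}$$

(a) Take $u=V$. Since $g(K^*)=\beta$, each difference in (15) is at least $\xi_n-\beta$. Hence $v_*\le V$, and Proposition 7 gives equality up to $c_2^*$.

An optimal $(c_1,c_2)$ policy started at zero has value $K^*>0$, so it pays before ruin with positive probability. Then (15) forces $V(c_2)-V(c_1)=c_2-c_1-\beta$, which means $(c_1,c_2)\in\mathcal C^*$.

(b) Put $G(y)=y$ for $y\le V(c_2^*)$, and $G(y)=V(c_2^*)+V^{-1}(y)-c_2^*$ for larger $y$. Convexity of $V$ and (13) show that $G$ is concave with slopes in $[0,1]$. Also $G\circ V=v$.

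Since $v(x)-x=V(x\wedge c_2^*)-x\wedge c_2^*$, we have $v(x)-v(y)\ge x-y-\beta$ for $x\ge y\ge0$. Now (15) gives $v_*\le v$, and Proposition 7 gives equality. ∎

**Theorem 9.** *Assume (LC), and let $(c_1^*,c_2^*)\in\mathcal C^*$. If*
$$c_2^*-c_1^*-\beta<\phi\,(c_2^*-c_1^*),\tag{16}$$
*then the $(c_1^*,c_2^*)$ policy is optimal and $v_*$ is given by (12). Condition (16) holds whenever $\phi\ge1/(1+\beta\Phi)$.*

*In particular, if $\phi\ge1$, a $(c_1,c_2)$ policy is optimal for all $q,r,\delta,\beta>0$. If $\phi>1$, exactly one pair of levels is optimal.*

Condition (16) says that a dividend financed entirely by rescue money would make a loss.

*Proof.* By Proposition 7, the ratio $\alpha=(c_2^*-c_1^*-\beta)/(c_2^*-c_1^*)$ satisfies $0<\alpha<1/(1+\beta\Phi)$. This proves the sufficient condition for (16).

Assume (16), so that $\alpha<\phi\wedge1$. By Proposition 6 and Theorem 5, $V$ has a density $J$ on $(0,\infty)$ with a turning point $a$. By (14), the mean of $J$ over $(c_1^*,c_2^*)$ is $\alpha$. So $J(x)\le\alpha$ for some $x<c_2^*$.

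If $a>c_2^*$, monotonicity of $J\wedge\phi$ gives $J\le\alpha<1$ on $(x,a)$. This contradicts (13). Hence $a\le c_2^*$, so $V$ is convex on $[c_2^*,\infty)$ and Lemma 8(b) applies.

Now let $\phi>1$. By Lemma 8(a), it remains to show that $\mathcal C^*$ is a single point. Its elements maximise $\int_{c_1}^{c_2}(1-J)$. By Theorem 5, $\{J<1\}$ is an interval $(x_1,x_2)$ up to a null set. This interval is nonempty because $\beta>0$, and bounded by (3). So $\mathcal C^*=\{(x_1,x_2)\}$ unless $J=1$ on an adjacent interval. We exclude this on each side.

Suppose $J=1$ on $(x_2,x_3)$. For $\varepsilon>0$, the kernel $e^{-\varepsilon x}k(x)$ and the measure $e^{-\varepsilon x}f(dx)$ again satisfy the assumptions of Theorem 5. Their convolution $e^{-\varepsilon x}J(x)$ decreases strictly on $(x_2,x_3)$, so its turning point is at least $x_3$. It is below $\phi$ on $(x_1,x_3)$, and therefore nonincreasing there. Letting $\varepsilon\to0$ gives $J\ge1$ almost everywhere on $(x_1,x_2)$, a contradiction.

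Suppose $J=1$ on $(x_0,x_1)$. Choose $z$ so large that $J^0(x)=\delta(1-w)\mathbb W'(x+z)$ increases strictly for $x>0$. Let $f^0$ be $J^0dx$ plus a unit mass at $-z$. The identity
$$(1-\hat k)^{-1}=1+\delta(1-w)\widehat{\mathbb W'}$$
gives $k*f^0=J^0$. Hence $f+\varepsilon f^0$ satisfies (9), with convolution $J+\varepsilon J^0$. For small $\varepsilon$, this function increases strictly on $(x_0,x_1)$ and is below $\phi$ there. So it is nondecreasing on $(x_0,\infty)$. Letting $\varepsilon\to0$ gives the same contradiction. ∎

## 4. Examples

### 4.1. Rescue paid for by the shareholders

Condition (LC) holds for linear Brownian motion and for spectrally negative stable processes. It also holds for Cramér–Lundberg processes whose claims are mixed exponential, Pareto of the second kind, or Weibull with shape at most one. A Brownian part may be added in each case. For $\phi\ge1$, Theorem 9 covers all of these.

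The rescue can be worth using at any price. Let $Y$ be a Cramér–Lundberg process with premium rate $p$, claim intensity $\lambda$ and positive mean. Take a deficit $z\in(pr,(p+\delta)r)$. Without help the company cannot recover in time, whereas the full rate gives
$$v_*(-z)\ge K^*e^{-(q+\lambda)r}-\phi\delta r.$$
This is positive for small $q$. Indeed, $K^*\ge(b-\beta)\mathbb W(0)/\mathbb W(b)$ for every $b>\beta$, and as $q\downarrow0$ the ratio of scale functions has a limit of at least $\mathbb EY_1/p$. Thus $K^*\to\infty$.

The clock matters as well. At the same deficit, with less than $z/(p+\delta)$ units of time left, recovery is impossible and any spending is wasted.

### 4.2. Cramér–Lundberg process with a subsidised rescue

Frequent small claims let a company with almost no reserves collect a subsidy continually. A well capitalised company may still prefer to keep its reserves. One pair of levels cannot serve both.

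**Theorem 10.** *Let $0\le\phi<1$ and $\delta,r>0$. There are $q,\beta>0$ and a Cramér–Lundberg process $Y$ with positive mean, whose claims are a mixture of two exponential laws, for which no $(c_1,c_2)$ policy is optimal.*

*Proof.* Changing the units of time and money turns any pair $(\delta,r)$ into any other and preserves $\phi$. So we may choose $\delta$ and $r$.

*Step 1: the parameters.* Take $q=1/8$ and $\lambda=5/8$. Let $S$ be compound Poisson with rate $\lambda$ and exponential jumps of mean one. The $q$-scale function of $t-S_t$ is
$$W_0(x)=\tfrac53e^{x/4}-\tfrac23e^{-x/2}.$$
Its derivative has a strict global minimum at $b=\frac43\log\frac85>0$. Thus $W_0(b)-1>bW_0'(b)$, and we can choose $K$ with
$$\frac1{W_0'(b)}<K<\frac{W_0(b)}{W_0'(b)}-b.$$
Choose first $d\in(0,b)$ and then $\varepsilon\in(0,d)$ so small that
$$\frac{(d-\varepsilon)W_0(b)}{W_0(b)-W_0(b-d)}>b+KW_0(\varepsilon).\tag{17}$$
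Since $\phi<1$, there is $\eta>0$ with
$$(q+\lambda)K+\eta\phi<1+\eta.\tag{18}$$

Let $S^n$ be an independent compound Poisson process with rate $\eta n$ and exponential jumps of mean $1/n$. The $n$th model is
$$Y_t=(1+\eta)t-S_t-S^n_t,\qquad\delta=n^{3/2},\qquad r=n^{-2}.$$
It has $\mathbb EY_1=3/8$ and satisfies (LC). Write $V$ for its function $V_K$, which does not depend on $\beta$.

*Step 2: the red zone.* By (3), $V(-z)=0$ for $z>(1+\eta+\delta)r$, and this bound tends to zero. For $z\le n^{-1/2}$, rescue at the full rate until zero is reached or time $z/\delta$ has passed. This costs at most $\phi z$, and it succeeds if no claim arrives. Hence, uniformly in such $z$,
$$V(-z)\ge Ke^{-(q+\lambda+\eta n)z/\delta}-\phi z\ge K-(\phi+o(1))z.\tag{19}$$

*Step 3: the positive half-line.* Put
$$A_1(x)=\int_0^\infty\big(V(x)-V(x-z)\big)e^{-z}dz,\qquad A_2(x)=\int_0^\infty\big(V(x)-V(x-z)\big)n^2e^{-nz}dz.$$
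These functions are continuous and nonnegative on $[0,\infty)$. Proposition 6 and direct differentiation give
$$(1+\eta)V'=qV+\lambda A_1+\eta A_2,\qquad A_1'=V'-A_1,\qquad A_2'=n(V'-A_2).$$
Step 2 shows that $A_1(0)\to K$ and $A_2(0)\le\phi+o(1)+Kne^{-\sqrt n}$. By (18), $V'(0+)<1$ for large $n$.

With $Z=A_2-V'$, the system reads
$$V'=qV+\lambda A_1+\eta Z,\qquad A_1'=V'-A_1,\qquad(1+\eta)Z'=-nZ-qV'-\lambda A_1'.$$
The initial values are bounded, and $n$ enters only through a damping term. By Gronwall's inequality, $V$, $A_1$ and $Z$ are bounded on compact intervals, uniformly in $n$. The last equation then gives $Z(x)=O(e^{-nx/(1+\eta)}+1/n)$ on such intervals.

So $(V,A_1)$ converges to the solution of the first two equations with $Z=0$ and initial value $(K,K)$. The first component of this solution is $KW_0$. Therefore $V\to KW_0$ and $V'\to KW_0'$, locally uniformly on $(0,\infty)$.

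We have $KW_0'\ge KW_0'(b)>1$. Large $x$ are controlled by $(1+\eta)V'\ge qV$ and the monotonicity of $V$. Hence $V'>1$ on $[\varepsilon,\infty)$ for large $n$.

*Step 4: the fee.* For large $n$, set $\beta=g(K)$. Step 3 gives $0<\beta\le\varepsilon$. Then $K^*=K$ and $\mathcal C^*\subset[0,\varepsilon]^2$.

Suppose that a $(c_1,c_2)$ policy is optimal. By Lemma 8(a), $(c_1,c_2)\in\mathcal C^*$, so $c_2\le\varepsilon<b$. Started at $b$, the policy pays at once, and therefore
$$v_*(b)\le b-c_1-\beta+V(c_1)\le b+V(\varepsilon).$$
On the other hand, we may use no rescue and follow the $(b-d,b)$ policy until the surplus first becomes negative. This gives
$$v_*(b)\ge\frac{(d-\varepsilon)\mathbb W(b)}{\mathbb W(b)-\mathbb W(b-d)}.$$
The Laplace exponent of $Y$ exceeds that of $t-S_t$ by $\eta\theta^2/(n+\theta)$. By the continuity theorem for Laplace transforms, $\mathbb W\to W_0$ on $(0,\infty)$. For large $n$, the two bounds on $v_*(b)$ contradict (17). ∎

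*Remark.* The limits in Steps 2 and 3 hold for every $\phi\ge0$ and $K,\eta>0$. If $(q+\lambda)K>\phi$, they give $\limsup_nV'(0+)<KW_0'(0)$. For large $n$, the derivative $V_K'$ then rises, falls and rises again. So the truncation at $\phi$ in Theorem 5 cannot be dropped at any price.

Theorems 9 and 10 together give the following. For given $\delta,r>0$ and $\phi\ge0$, a $(c_1,c_2)$ policy is optimal in every model satisfying (LC), for all $q,\beta>0$, if and only if $\phi\ge1$.

## References

1. F. Avram, Z. Palmowski, M. R. Pistorius, On the optimal dividend problem for a spectrally negative Lévy process, *Ann. Appl. Probab.* 17 (2007), 156–180.
2. N. G. de Bruijn, P. Erdős, On a recursion formula and on some Tauberian theorems, *J. Res. Nat. Bur. Standards* 50 (1953), 161–164.
3. I. Czarna, A. Kaszubowski, Optimality of impulse control problem in refracted Lévy model with Parisian ruin and transaction costs, arXiv:1907.04162.
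4. I. Czarna, Z. Palmowski, Dividend problem with Parisian delay for a spectrally negative Lévy risk process, *J. Optim. Theory Appl.* 161 (2014), 239–256.
5. S. Dayanik, I. Karatzas, On the optimal stopping problem for one-dimensional diffusions, *Stochastic Process. Appl.* 107 (2003), 173–212.
6. N. El Karoui, D. H. Nguyen, M. Jeanblanc-Picqué, Compactification methods in the control of degenerate diffusions: existence of an optimal control, *Stochastics* 20 (1987), 169–219.
7. L. Gajek, Ł. Kuciński, Complete discounted cash flow valuation, *Insurance Math. Econom.* 73 (2017), 1–19.
8. Z. Gao, Y. Lv, J. He, Optimal dividend control with transaction costs under exponential Parisian ruin for a refracted Lévy risk model, arXiv:2509.03068.
9. A. E. Kyprianou, *Fluctuations of Lévy Processes with Applications*, 2nd ed., Springer, 2014.
10. A. E. Kyprianou, R. L. Loeffen, Refracted Lévy processes, *Ann. Inst. Henri Poincaré Probab. Stat.* 46 (2010), 24–44.
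11. M. A. Lkabous, I. Czarna, J.-F. Renaud, Parisian ruin for a refracted Lévy process, *Insurance Math. Econom.* 74 (2017), 153–163.
12. R. L. Loeffen, On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative Lévy processes, *Ann. Appl. Probab.* 18 (2008), 1669–1680.
13. R. L. Loeffen, An optimal dividends problem with transaction costs for spectrally negative Lévy processes, *Insurance Math. Econom.* 45 (2009), 41–48.
14. R. L. Loeffen, Z. Palmowski, Three-barrier optimal strategies for dividend-injection problem for spectrally negative Lévy processes, arXiv:2612.48233.
15. R. L. Loeffen, J.-F. Renaud, De Finetti's optimal dividends problem with an affine penalty function at ruin, *Insurance Math. Econom.* 46 (2010), 98–108.
16. D. Mata, J.-F. Renaud, Optimality of a barrier strategy in a spectrally negative Lévy model with a level-dependent intensity of bankruptcy, arXiv:2409.13849.
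17. J.-F. Renaud, A note on the optimal dividends problem with transaction costs in a spectrally negative Lévy model with Parisian ruin, arXiv:2309.17152.
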